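\documentclass[11pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{Th}{Theorem}[section]
\newtheorem{Prop}[Th]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[Th]{Remark}
\numberwithin{equation}{section}

\newcommand{\pr}{\mathbb{P}}
\newcommand{\qr}{\mathbb{Q}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\gen}{\mathcal{L}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\KL}{KL}

\title{\textsc{Drift Control with Discretionary Stopping\\ and an Unknown Gain}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Brownian motion in $\R^d$, started at $x$, is steered through an unobserved random gain and stopped at will. The gain lies in a compact set of invertible matrices. There is a fixed cost per unit of time, a superlinear terminal cost, and a smooth control cost with positive definite Hessian and at least quadratic growth. When the prior has a $C^2$ density, we show that the value function equals $\bar N(x)+\bar\kappa(x)\big(2\log|x|+(d-1)\log\log|x|\big)+O(1)$ as $|x|\to\infty$, with explicit coefficients. For each such prior, one and the same least-squares strategy is optimal up to a constant independent of $x$. In dimension one, for an even control cost and with no density assumed, we compute the limit as $x\to\infty$ of the price of not knowing the gain. For the control cost $|u|^2/2$ and any prior on the orthogonal group, this price is the entropy of the correct heading at resolution $|x|^{-1/2}$, up to $O(\log\log|x|)$. If such a prior has finite support, the price never exceeds the entropy of the prior, and converges to it along almost every ray.
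\end{abstract}

\section{Introduction}

This paper studies a problem of drift control with discretionary stopping in which the controller does not know how the control acts on the state. The action has to be learned from the trajectory, so the problem combines \textit{control, stopping and filtering}.

Control with discretionary stopping goes back to Dubins \& Savage \cite{DS}. Explicit solutions are known in a few cases; see Davis \& Zervos \cite{DZ}, Karatzas \& Sudderth \cite{KSu}, and Karatzas \& Ocone \cite{KO02}. Our starting point is the work of Bene\v{s}, Gaitsgori \& Karatzas \cite{BGK}. For a class of fully observed scalar diffusions, they prove that it is optimal to apply a constant control until the state enters an interval. They list a version with filtering in the most ambitious of their directions for further research. Gaitsgori \& Karatzas \cite{GK} have since solved a problem with filtering and stopping, but no control. They describe as their goal a ``triple problem'' in which the hidden variable is a parameter of the system and the terminal cost depends on the observed state. This differs from problems such as that of Ekstr\"om \& Karatzas \cite{EK}, where the aim is to estimate the hidden variable.

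When the hidden parameter multiplies the control, every action both moves the state and produces information. This is the \textit{dual control} problem of Feldbaum \cite{Fel}. Bene\v{s}, Karatzas \& Rishel \cite{BKR} and Karatzas \& Ocone \cite{KO92} solve scalar instances with bounded controls, special priors and no stopping. With stopping allowed, bounds on the stopping region are given in \cite{KO02}. For general bounded priors and a finite horizon, Cohen, Knochenhauer \& Merkel \cite{CKM} characterize the value as a viscosity solution of a degenerate, fully nonlinear equation. See also \AA str\"om \& Helmersson \cite{AH} for numerical solutions, and Rantzer \cite{Ran} and Jia \cite{Jia} for recent minimax formulations.

Logarithmic costs of learning are familiar from regulation over a long, fixed horizon; see Lai \& Robbins \cite{LR79}, Lai \cite{Lai}, Guo \cite{Guo}, and more recently Liu \cite{Liu}, where an iterated logarithm appears in the log-determinant of the information matrix. In such problems, treating the least-squares estimate as the truth can fail even to be consistent, as shown by Lai \& Robbins \cite{LR82}. We borrow from this literature the link between prediction errors and the log-determinant (Lai \& Wei \cite{LW}).

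\medskip\noindent
\underline{\textbf{Preview:}}
We consider the $d$-dimensional state process
\[
X(t)=x+\int_0^t Bu(r)\,dr+W(t),\qquad 0\le t<\infty,
\]
where the unobserved matrix $B$ has a prior $\pi$ carried by a compact set of invertible matrices. A control $u(\cdot)$ and a stopping time $\tau$, both based on $X(\cdot)$ alone, are chosen to minimize
\[
\ex\Big[k(X(\tau))+\int_0^\tau\psi(u(t))\,dt+c\tau\Big].
\]
Here $c>0$, the function $k(\cdot)$ is superlinear, and $\psi(\cdot)$ is smooth, with positive definite Hessian and at least quadratic growth. For $d=1$ and known $B$, this is the problem of \cite{BGK} with constant coefficients. Let $V(x)$ be the value, and $V_b(x)$ the value when the gain is known to be $b$. We call $V(x)-\int V_b(x)\,\pi(db)$ the \textit{price of ignorance}.

Theorem \ref{main} gives explicit functions $N(b,\cdot)$ and $\kappa(b,\cdot)$, homogeneous of degrees one and zero, such that, as $|x|\to\infty$,
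\begin{align*}
V_b(x)&=N(b,x)+\kappa(b,x)\log|x|+O(1),\\
V(x)&=\int\Big[N(b,x)+\kappa(b,x)\big(2\log|x|+(d-1)\log\log|x|\big)\Big]\pi(db)+O(1).
\end{align*}
The second line requires that $\pi$ have a $C^2$ density. Thus ignorance of the gain exactly doubles the logarithmic cost of the noise, whatever the control cost in our class. For such priors, a simple strategy is optimal up to a constant independent of $x$: estimate $B$ by least squares, aim at the origin with the intensity found in \cite{BGK}, and stop in the unit ball. It uses neither the prior nor forced exploration.

Two further results need no density. For $d=1$ and even $\psi(\cdot)$, Theorem \ref{scalar} gives the exact limit of the price of ignorance. If the sign of the gain is in doubt, controls of the constant intensity of \cite{BGK} do not attain this limit. For $\psi(u)=|u|^2/2$ and orthogonal gains, Theorem \ref{entropy} identifies the price as a Shannon entropy. This holds up to $O(\log\log|x|)$ for every prior, and exactly in the limit, along almost every ray, for finitely supported priors. We do not find an exactly optimal strategy for fixed $x$.

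The model is set up in Section \ref{sec_model}, and the main theorem is proved in Section \ref{sec_main}. Sections \ref{sec_scalar} and \ref{sec_orth} treat scalar and orthogonal gains. Section \ref{sec_open} lists open questions, and one technical proof is given in the Appendix.

\section{Model}\label{sec_model}

Fix $d\ge1$ and $x\in\R^d$. Let $X(\cdot)$ be the coordinate process on $C([0,\infty);\R^d)$, with natural filtration $\mathbb F^X=\{\mathcal F^X(t)\}_{t\ge0}$, and let $\qr$ be Wiener measure started at $x$. A \textit{control} is an $\R^d$-valued, $\mathbb F^X$-progressively measurable process $u(\cdot)$, locally square-integrable $\qr$-a.s., such that
\begin{equation}\label{likelihood}
\Lambda_b(t):=\exp\Big(\int_0^t bu(r)\cdot dX(r)-\frac12\int_0^t|bu(r)|^2\,dr\Big)
\end{equation}
is a $\qr$-martingale for every $b\in\R^{d\times d}$. All bounded progressively measurable processes qualify. Let $\pr_b$ be the measure with density process $\Lambda_b(\cdot)$.

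Given a prior $\pi$ on $\R^{d\times d}$, we put $\pr:=\int\delta_b\otimes\pr_b\,\pi(db)$ on the product space, and call the first coordinate $B$. By Girsanov's theorem,
\begin{equation}\label{sde}
X(t)=x+\int_0^tBu(r)\,dr+W(t),\qquad 0\le t<\infty,
\end{equation}
where $W(\cdot)$ is a $\pr$-Brownian motion in the filtration generated by $B$ and $X(\cdot)$. In particular, it is independent of $B$. By Bayes' rule, the conditional law of $B$ given $\mathcal F^X(t)$ is proportional to $\Lambda_b(t)\,\pi(db)$.

A \textit{strategy} is a control together with an $\mathbb F^X$-stopping time $\tau$. Its expected cost, taken to be infinite when $\ex[\tau]=\infty$, and the value function are
\begin{equation}\label{cost}
J(x,u,\tau):=\ex\Big[k(X(\tau))+\int_0^\tau\psi(u(t))\,dt+c\tau\Big],\qquad V(x):=\inf_{u,\tau}J(x,u,\tau).
\end{equation}
We write $V_b(\cdot)$ for the value function when $\pi=\delta_b$. Throughout, $c>0$ and:
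\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $\pi$ is carried by a compact set $K$ of invertible matrices; \label{A1}
\item $k:\R^d\to[0,\infty)$ is continuous, and $k(y)/|y|\to\infty$ as $|y|\to\infty$; \label{A2}
\item $\psi:\R^d\to[0,\infty)$ is of class $C^\infty$, with $\psi(0)=0$, everywhere positive definite Hessian $H(\cdot)$, and $\liminf_{|u|\to\infty}\psi(u)/|u|^2>0$. \label{A3}
\end{enumerate}
The next assumption is in force only where stated:
\begin{enumerate}[label=\textbf{(A\arabic*)},start=4]
\item $\pi$ has a Lebesgue density of class $C^2$ on $\R^{d\times d}$. \label{A4}
\end{enumerate}

\begin{remark}
The set $K$ need not be small or connected. For example, $\pi$ may be invariant under $b\mapsto-b$, so that at first the controller cannot tell forward from backward. Estimates of $B$ may be singular.
\end{remark}

The letters $a$ and $C$ denote positive constants which may change from line to line. They never depend on $x$ or on the strategy. Except where \ref{A4} is used, they depend on $\pi$ only through $K$.

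\section{Main results}\label{sec_main}

We first find the best constant control and compare an arbitrary strategy with it. We then construct an approximate solution of the Bellman equation for a known gain, and a candidate strategy for an unknown gain. Finally, we show that learning costs a multiple of the log-determinant of the information matrix, and determine this log-determinant up to a bounded error.

\subsection{Constant controls and a Wald identity}

Put $\chi(u):=u\cdot\nabla\psi(u)-\psi(u)$, so that $\nabla\chi(u)=H(u)u$. Along each ray from the origin, $\chi(\cdot)$ starts at zero and has positive derivative. It is unbounded there, because $\frac{d}{ds}(\psi(sz)/s)=\chi(sz)/s^2$ and $\psi(\cdot)$ is superlinear. Hence the ray through $z\ne0$ meets
\[
\Sigma:=\{u\in\R^d:\ u\cdot\nabla\psi(u)-\psi(u)=c\}
\]
in exactly one point $\mathsf p(z)$. By the implicit function theorem $\mathsf p(\cdot)$ is smooth, so $\Sigma$ is compact, and the derivative of $\mathsf p(\cdot)$ at $u\in\Sigma$ is the projection
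\[
\Pi(u):=I-\frac{u\,u^\top H(u)}{u^\top H(u)u}.
\]
Note that $H\Pi=\Pi^\top H=\Pi^\top H\Pi$. For $d=1$, the equation defining $\Sigma$ is the one which determines the constant control in \cite{BGK}. \textit{It does not involve the gain}, and this fact underlies all that follows.

For invertible $b$ and $y\neq0$, let $u^*(b,y):=\mathsf p(-b^{-1}y)$, and define the travel time $T(b,y)>0$ by $y=-T\,bu^*$. With $H$ and $\Pi$ evaluated at $u^*=u^*(b,y)$, set
\begin{equation}\label{defs}
N(b,y):=T\,\big(c+\psi(u^*)\big),\qquad M(b,y):=b^{-\top}H\,\Pi\,b^{-1},\qquad \kappa(b,y):=\tfrac12\tr M(b,y).
\end{equation}
These functions are smooth. In $y$, the functions $T,N$ are positively homogeneous of degree one, and $u^*,M,\kappa$ of degree zero. The matrix $M$ is positive semidefinite with kernel $\R y$, so $\kappa>0$ if $d\ge2$ and $\kappa=0$ if $d=1$. We write $\bar N(x):=\ex[N(B,x)]$ and $\bar\kappa(x):=\ex[\kappa(B,x)]$.

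\begin{remark}
If $\psi(u)=|u|^2/2$, then $\Sigma$ is the sphere of radius $\sqrt{2c}$ and $N(b,y)=\sqrt{2c}\,|b^{-1}y|$. In this case $\Pi$ is the orthogonal projection onto $(b^{-1}y)^\perp$, and $\kappa=(d-1)/2$ for orthogonal $b$.
\end{remark}

Since $N(b,y)=\min_{t>0}t\,[c+\psi(-b^{-1}y/t)]$, differentiation in $y$ gives $\nabla N=-b^{-\top}\nabla\psi(u^*)$, and then $\nabla^2N=M/T$. Therefore
\begin{equation}\label{bregman}
\begin{split}
D(u;b,y):=c+\psi(u)+bu\cdot\nabla N(b,y)&=\psi(u)-\psi(u^*)-\nabla\psi(u^*)\cdot(u-u^*)\\
&\ge\alpha|u-u^*|^2
\end{split}
\end{equation}
for all $u\in\R^d$, where the constant $\alpha>0$ exists by \ref{A3} and the compactness of $\Sigma$.

A strategy of finite cost has $\ex\int_0^\tau(1+|u|^2)\,dt<\infty$. Multiply \eqref{sde} at time $\tau$ by $\nabla N(B,x)$, take expectations, and use $x\cdot\nabla N(B,x)=N(B,x)$. This gives the Wald identity
\begin{equation}\label{wald}
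J(x,u,\tau)=\bar N(x)+\ex\big[k(X(\tau))-\nabla N(B,x)\cdot X(\tau)\big]+\ex\int_0^\tau D(u(t);B,x)\,dt.
\end{equation}

Fix $\delta>0$ such that $\delta|bu|\le1/4$ for $b\in K$, $u\in\Sigma$. We shall use the notation
\begin{gather*}
\bar u:=u^*(B,x),\qquad S:=\int_0^\tau|u(t)-\bar u|^2\,dt,\qquad\omega(t):=\frac{X(t)}{|X(t)|},\qquad t_1:=\delta|x|,\\
\zeta:=\tau\wedge t_1\wedge\inf\big\{t\ge0:\ |X(t)|\le|x|/2\ \text{ or }\ |\omega(t)-\omega(0)|\ge|x|^{-1/4}\big\}.
\end{gather*}
For $|x|\ge3$, call a strategy \textit{efficient} if $J(x,u,\tau)\le\bar N(x)+C_0\log|x|$. Here $C_0$ is any fixed constant, on which later constants may depend.

\begin{Prop}\label{efficient}
Every efficient strategy satisfies
\[
\ex[\tau]\le C|x|,\qquad\ex[S]\le C\log|x|,\qquad\pr(\tau<t_1)\le\frac{C\log|x|}{|x|},\qquad\pr(\zeta<t_1)\le\frac{C\log|x|}{|x|^{1/2}}.
\]
\end{Prop}

\begin{proof}
The first bound follows from $c\,\ex[\tau]\le J$. By \ref{A2} we have $k(y)-\nabla N(B,x)\cdot y\ge|y|-C$, so \eqref{bregman} and \eqref{wald} give $\ex|X(\tau)|+\ex[S]\le C\log|x|$. By the Cauchy--Schwarz and Doob inequalities, the process
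\[
Z(t):=X(t)-x-tB\bar u=\int_0^tB(u(r)-\bar u)\,dr+W(t)
\]
has $\ex[Z_*^2]\le C|x|\log|x|$, where $Z_*:=\sup_{t\le\tau\wedge t_1}|Z(t)|$. For $t\le t_1$, the vector $x+tB\bar u$ is a positive multiple of $x$ of length at least $3|x|/4$. Thus $\tau<t_1$ forces $|X(\tau)|\ge|x|/2$ or $Z_*\ge|x|/4$, while $\zeta<\tau\wedge t_1$ forces $Z_*\ge|x|^{3/4}/4$. Markov's inequality completes the proof.
\end{proof}

\subsection{Candidate value function}

Write $\gen^uf:=\frac12\Delta f+bu\cdot\nabla f$. We have $c+\psi(u)+\gen^uN=D+\kappa/T$, so $N$ misses the Bellman equation by $\kappa/T$. Because $bu^*=-y/T$, the function $\kappa\log|y|$ has derivative $-\kappa/T$ in the direction $bu^*$. This suggests the candidate
\[
F(b,y):=N(b,y)+\kappa(b,y)\log|y|
\]
for a known gain. By homogeneity, for $b\in K$, $|y|\ge1$ and $u\in\R^d$,
\begin{align}
\big|c+\psi(u)+\gen^uF-D(u;b,y)\big|&\le C(1+\log|y|)\Big(\frac1{|y|^2}+\frac{|u-u^*|}{|y|}\Big),\label{approx}\\
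\gen^u|y|^{-1/4}&\ge\Big(a-C|u-u^*|-\frac C{|y|}\Big)|y|^{-5/4}.\label{slack}
\end{align}
Put $F_-:=F+|y|^{-1/4}$. For $|y|\ge3$, the terms containing $|u-u^*|$ in \eqref{approx} and \eqref{slack} add up to at most $\alpha|y|^{-1/2}|u-u^*|^2+C|y|^{-3/2}\log^2|y|$. Hence there is $R\ge3$ for which we have the variational inequalities
\begin{equation}\label{subsol}
c+\psi(u)+\gen^uF_-\ge\big(1-|y|^{-1/2}\big)D(u;b,y),\qquad F_-(b,y)\le k(y),\qquad\text{for }|y|\ge R.
\end{equation}

\subsection{Filtering and the candidate strategy}

For a control $u(\cdot)$ and a parameter $\lambda\ge1$, define
\begin{gather*}
G(t):=\int_0^tuu^\top dr,\qquad\Gamma(t):=(\lambda I+G(t))^{-1},\qquad\widehat B(t):=\Big(\int_0^tdX(r)\,u(r)^\top\Big)\Gamma(t),\\
\xi:=(B-\widehat B)u,\qquad q:=u^\top\Gamma u,\qquad\ell(t):=\log\det\big(I+G(t)/\lambda\big)=\int_0^tq(r)\,dr.
\end{gather*}
Thus $\widehat B(\cdot)$ is the regularized least-squares estimate and $\xi(\cdot)$ is its prediction error.

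The \textbf{candidate strategy} $(u^\circ,\tau^\circ)$ uses $\lambda=1$, and is given by
\begin{equation}\label{strategy}
u^\circ(t):=u^*\big(\widehat B(n),X(n)\big)\ \text{ for } n\le t<n+1,\ n=0,1,\dots,\qquad\tau^\circ:=\inf\{t\ge0:|X(t)|\le1\}.
\end{equation}
If $\widehat B(n)$ is singular, we use instead the lexicographically smallest point of $\Sigma\cap\ker\widehat B(n)$. If $X(n)=0$, we use any fixed point of $\Sigma$. This control is bounded, however badly conditioned the estimate may be.

Two pathwise bounds hold for every control. We have $(\tr\Gamma)'=-|\Gamma u|^2$ and $(\tr\Gamma^{1/2})'=-\frac12u^\top\Gamma^{3/2}u$, while $q^{3/2}\le|u|\,u^\top\Gamma^{3/2}u$ by Jensen's inequality. So, with $U:=2\max_{u\in\Sigma}|u|$,
\begin{equation}\label{pathwise}
\int_0^\infty|\Gamma u|^2\,dt\le d,\qquad\int_0^\infty q^{3/2}\,\one_{\{|u|\le U\}}\,dt\le2dU.
\end{equation}

Assume now \ref{A4}. Let $\nu$ be the law of a matrix with independent $\mathcal N(0,1/\lambda)$ entries, and put $\rho:=d\pi/d\nu$. Let $\widetilde\ex$ denote expectation when the prior is $\nu$, and $\widetilde\ex_t$ the corresponding conditional expectation given $\mathcal F^X(t)$. Then $\ex[\,\cdot\,]=\widetilde\ex[\rho(B)\,\cdot\,]$. Under the prior $\nu$, formula \eqref{likelihood} shows that $B$ is conditionally Gaussian, with mean $\widehat B(t)$ and independent rows of covariance $\Gamma(t)$.

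Let $\partial_i$ be the derivative in the direction of the matrix whose $i$-th row is $(\Gamma u)^\top$ and whose other rows vanish. Gaussian integration by parts gives, for $f\in C_c^2(\R^{d\times d})$,
\[
\widetilde\ex_t[\xi_if(B)]=\widetilde\ex_t[\partial_if(B)],\qquad\widetilde\ex_t[\xi_i\xi_jf(B)]=\delta_{ij}\,q\,\widetilde\ex_t[f(B)]+\widetilde\ex_t[\partial_i\partial_jf(B)].
\]
We apply this to the entries of $\rho(\cdot)M(\cdot,y)$, whose $C^2$ norms are bounded uniformly in $y$. Also $|\nabla\rho|^2\le C\rho$, as for any non-negative function with bounded Hessian. For every $\mathcal F^X(t)$-measurable $y\ne0$, writing $\rho=\rho(B)$, $M=M(B,y)$ and $\kappa=\kappa(B,y)$, we obtain
\begin{equation}\label{stein}
\begin{gathered}
\Big|\widetilde\ex_t\big[\rho\,\big(\tfrac12\xi^\top M\xi-\kappa q\big)\big]\Big|\le C|\Gamma u|^2,\\
\big|\widetilde\ex_t[\rho M\xi]\big|\le C|\Gamma u|\,\big(\widetilde\ex_t[\rho]\big)^{1/2},\qquad\widetilde\ex_t\big[\rho|\xi|^3\big]\le Cq^{3/2}.
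\end{gathered}
\end{equation}

The next result says that every control pays for the information it collects. It is in the spirit of the van Trees inequality \cite{GL}, applied conditionally at each instant.

\begin{Prop}\label{pay}
Assume \ref{A4}, and fix $\lambda\ge1$ with $\lambda\ge4\kappa(b,y)/\alpha$ for all $b\in K$, $y\ne0$. Then, for every strategy and $|x|\ge3$,
\[
\ex\int_0^\zeta D(u(t);B,X(t))\,dt\ \ge\ \ex\int_0^\zeta\kappa(B,X(t))\,d\ell(t)-C.
\]
\end{Prop}

\begin{proof}
If $|u|>U$, then $D\ge\alpha|u|^2/4\ge\kappa q$. Suppose $|u|\le U$, $b\in K$ and $bu=m+\xi$, and let $m^\perp$ be the component of $m$ orthogonal to $y$. We claim that
\begin{equation}\label{pointwise}
D(u;b,y)\ge\tfrac12\xi^\top M\xi+m^\perp\cdot M\xi+a|m^\perp|^2-C|\xi|^3.
\end{equation}
If $|\xi|\ge1$, then $|m|\le C|\xi|$, and the right-hand side is negative once the last constant is large. If $|\xi|<1$, put $w:=\Pi b^{-1}\xi$ and $r:=u-u^*-w$, with $\Pi$ and $H$ evaluated at $u^*$. Then $\Pi r=\Pi b^{-1}m^\perp$. Since $b\Pi b^{-1}m^\perp-m^\perp$ is parallel to $y$, we have $|m^\perp|\le C|r|$. Strong convexity of $\psi(\cdot)$ on bounded sets, followed by Taylor's formula at $u^*$, gives
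\begin{align*}
D(u)&\ge D(u^*+w)+\nabla D(u^*+w)\cdot r+2a|r|^2\\
&\ge\tfrac12w^\top Hw+w^\top Hr+2a|r|^2-C|w|^3-C|w|^2|r|.
\end{align*}
Here $w^\top Hw=\xi^\top M\xi$, $\ w^\top Hr=m^\perp\cdot M\xi$, and $C|w|^2|r|\le a|r|^2+C|\xi|^3$. This proves \eqref{pointwise}.

Now take $b=B$, $y=X(t)$ and $m=\widehat B(t)u(t)$, so that $m^\perp$ is $\mathcal F^X(t)$-measurable. Multiply \eqref{pointwise} by $\rho$ and apply \eqref{stein}. The cross term is at least $-a|m^\perp|^2\,\widetilde\ex_t[\rho]-C|\Gamma u|^2$. Whatever the size of $u$, we thus have
\[
\widetilde\ex_t[\rho D]\ge\widetilde\ex_t[\rho\kappa]\,q-C|\Gamma u|^2-Cq^{3/2}\one_{\{|u|\le U\}}\qquad\text{on }\{t<\zeta\}.
\]
It remains to integrate and use \eqref{pathwise}.
\end{proof}

An efficient strategy cannot avoid collecting information. It acquires an amount of order $|x|$ in one direction, and of order $\log|x|$ in each of the other $d-1$. Put
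\[
L(x):=\log|x|+(d-1)\log\log|x|.
\]

\begin{Prop}\label{excite}
Assume \ref{A4} and $d\ge2$, and fix $\lambda\ge1$. Every efficient strategy satisfies $\ex\big[(L(x)-\ell(\zeta))^+\big]\le C$.
\end{Prop}

The proof is given in the Appendix.

\subsection{Main Theorem}

\begin{Th}\label{main}
Assume \ref{A1}--\ref{A3}, and recall the notation of \eqref{defs}.

\underline{Known gain.} For all $b\in K$ and $|x|\ge3$,
\begin{equation}\label{known}
\big|V_b(x)-N(b,x)-\kappa(b,x)\log|x|\big|\le C.
\end{equation}

\underline{Unknown gain.} If \ref{A4} also holds, then for all $|x|\ge3$,
\begin{equation}\label{unknown}
\Big|V(x)-\bar N(x)-\bar\kappa(x)\big(2\log|x|+(d-1)\log\log|x|\big)\Big|\le C.
\end{equation}
In this case the strategy \eqref{strategy}, which depends only on $c$ and $\psi(\cdot)$, satisfies
\begin{equation}\label{nearopt}
\sup_{x\in\R^d}\big[J(x,u^\circ,\tau^\circ)-V(x)\big]<\infty.
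\end{equation}
\end{Th}

\begin{proof}
We first bound the cost of every strategy from below, and then show that \eqref{strategy} attains this bound up to a constant.

\medskip\noindent
\textbf{I. Verification of the Lower Bound}

We may take $|x|$ large, since $J\ge0$. Consider a strategy of finite cost, and put $\sigma:=\tau\wedge\inf\{t:|X(t)|\le R\}$. Then $k(X(\tau))\ge F_-(B,X(\sigma))-C$. Indeed, this follows from \eqref{subsol} if $\sigma=\tau$, and from $|X(\sigma)|=R$ otherwise.

Apply It\^o's rule to $F_-(B,X(\cdot))$ on $[0,\sigma]$. The stochastic integral has mean zero, because $\nabla F_-$ is bounded and $\ex[\sigma]<\infty$. Since $\zeta\le\sigma$ and $D\ge0$, we obtain from \eqref{subsol}
\begin{equation}\label{lower}
J(x,u,\tau)\ge\ex[F(B,x)]-C+\big(1-2|x|^{-1/2}\big)\,\ex\int_0^\zeta D(u(t);B,X(t))\,dt.
\end{equation}
With $\pi=\delta_b$, this gives the lower bound in \eqref{known}. It also gives the lower bound in \eqref{unknown} when $d=1$.

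Let $d\ge2$ and assume \ref{A4}. We may suppose that the strategy is efficient with $C_0=(d+1)\max\kappa$, as otherwise there is nothing to prove. On $[0,\zeta]$ we have $\kappa(B,X(t))\ge(1-C|x|^{-1/4})\,\kappa(B,x)$. Propositions \ref{pay} and \ref{excite} then give
\[
\ex\int_0^\zeta D\,dt\ge\big(1-C|x|^{-1/4}\big)\,\ex[\kappa(B,x)\ell(\zeta)]-C\ge\bar\kappa(x)L(x)-C.
\]
Substitution in \eqref{lower} proves the lower bound in \eqref{unknown}.

\medskip\noindent
\textbf{II. Verification of Near-Optimality}

Assume \ref{A4}. Let $(u,\tau)=(u^\circ,\tau^\circ)$, $\lambda=1$ and $|x|>1$, and put $\tau_j:=\tau\wedge j$ for $j\in\mathbb N$. For $t<\tau$ and $n=\lfloor t\rfloor$, write $\xi_n:=\xi(n)$ and
\[
v:=|u(t)-u^*(B,X(t))|,\qquad\theta:=|\omega(t)-\omega(0)|,\qquad\beta:=|\omega(t)-\omega(n)|.
\]
These three quantities are bounded. On $[n,n+1)$ we have $\Gamma(t)u(t)=\Gamma(n)u(n)/(1+(t-n)q(n))$, and $q(n)\le C$. Hence \eqref{pathwise} and \eqref{stein} give
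\begin{equation}\label{sums}
\sum_{n\ge0}\big(|\Gamma(n)u(n)|^2+q(n)^{3/2}\big)\le C,\qquad\ex\sum_{n\ge0}|\xi_n|^3\le C.
\end{equation}

\textit{Step 1: the instantaneous loss.} By construction, $u(n)-B^{-1}\xi_n=B^{-1}\widehat B(n)u(n)$ is a non-negative multiple of $-B^{-1}X(n)$. If $|\xi_n|$ is small, this vector is not zero, so $u^*(B,X(n))=\mathsf p(u(n)-B^{-1}\xi_n)$. Taylor's formula at $u(n)\in\Sigma$ yields
\[
u(n)-u^*(B,X(n))=\Pi(u(n))B^{-1}\xi_n+O(|\xi_n|^2),\qquad|u(n)-u^*(B,X(n))|\le C|\xi_n|.
\]
Both relations hold trivially when $|\xi_n|$ is not small. It follows that $v\le C(|\xi_n|+\beta)$, and that
\[
u(t)-u^*(B,X(t))=\Pi(\bar u)B^{-1}\xi_n+O\big(|\xi_n|^2+|\xi_n|\theta+\beta\big).
\]
If $z$ denotes the left-hand side, then $D=\frac12z^\top H(\bar u)z+O(v^3+\theta v^2)$ by \eqref{bregman}. Young's inequality now gives
\begin{equation}\label{instant}
D(u(t);B,X(t))\le\tfrac12\xi_n^\top M(B,x)\xi_n+C\big(|\xi_n|^3+\theta^3+\beta^{3/2}\big).
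\end{equation}

\textit{Step 2: the remainders.} We claim that, uniformly in $j$,
\begin{equation}\label{remainders}
\ex\int_0^{\tau_j}\big(\beta^{3/2}+v^3+|X|^{-5/4}+\theta^3\big)\,dt\le C.
\end{equation}
Put $\mathcal Z:=\ex\int_0^{\tau_j}|X|^{-3/2}dt$. We have $\beta\le2|X(t)-X(n)|/|X(n)|$. For $1\le n<\tau_j$ and $r\in[n-1,n]$, we also have $|X(n)|^{-1}\le|X(r)|^{-1}(1+|X(n)-X(r)|)$, because $|X(n)|\ge1$. Increments of $X(\cdot)$ over at most one unit of time have bounded conditional moments. Conditioning first at time $n$, and then at time $r$, we get
\[
\ex\int_0^{\tau_j}\beta^{3/2}dt\le C\,\ex\sum_{n<\tau_j}|X(n)|^{-3/2}\le C(1+\mathcal Z).
\]
By \eqref{sums}, the same bound holds for the integral of $v^3$. From \eqref{slack} we have $\gen^u|y|^{-1/4}\ge a|y|^{-5/4}-C(v^3+|y|^{-3/2})$, so It\^o's rule gives the same bound for the integral of $|X|^{-5/4}$.

For large $A$, the function $f(y)=e^{-A|y|}$ satisfies $\gen^uf\ge f$ whenever $|y|\ge1$, $b\in K$, $u\in\Sigma$. Thus $\ex\int_0^{\tau_j}e^{-A|X|}dt\le1$. Splitting according to whether $|X|\le r$, we find
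\[
\mathcal Z\le e^{Ar}+r^{-1/4}\,C(1+\mathcal Z)\qquad\text{for every }r\ge1.
\]
Since $\mathcal Z\le j<\infty$, a large choice of $r$ shows that $\mathcal Z\le C$. This settles the first three terms in \eqref{remainders}.

For the last term, consider $g(y):=|y|\,\big|y/|y|-\omega(0)\big|^3$. This function is non-negative, of class $C^2$ away from the origin, and homogeneous of degree one, with $g(x)=0$. Since $bu^*\cdot\nabla g=-g/T$, along the trajectory we have
\[
\gen^ug\le-2a\theta^3+C\theta^2v+C\theta/|X|\le-a\theta^3+C\big(v^3+|X|^{-3/2}\big).
\]
Another application of It\^o's rule proves \eqref{remainders}.

\textit{Step 3: the total cost.} By \eqref{approx}, we have $c+\psi(u)+\gen^uF\le D+C(v^3+|y|^{-5/4})$. Apply It\^o's rule to $F$, which is non-negative for $|y|\ge1$, and use \eqref{sums}--\eqref{remainders}:
\begin{align*}
\ex\int_0^{\tau_j}(c+\psi(u))\,dt-\ex[F(B,x)]&\le\ex\sum_{n<\tau_j}\tfrac12\xi_n^\top M(B,x)\xi_n+C\\
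&\le\ex\Big[\kappa(B,x)\sum_{n<\tau_j}q(n)\Big]+C\le\ex[\kappa(B,x)\,\ell(\tau_j)]+C.
\end{align*}
The second inequality follows from \eqref{stein} and \eqref{sums}. The third follows from \eqref{sums} and
\[
\ell(n+1)-\ell(n)=\log(1+q(n))\ge q(n)-q(n)^{3/2}.
\]
Since $\ell(t)\le d\log(1+Ct)$, Jensen's inequality gives $c\,\ex[\tau_j]\le C|x|+C\log(1+\ex[\tau_j])$. Hence $\ex[\tau]\le C|x|$. As $k(X(\tau))$ is bounded, we conclude that
\begin{equation}\label{upper}
J(x,u,\tau)\le\ex[F(B,x)]+\ex[\kappa(B,x)\,\ell(\tau)]+C.
\end{equation}
In particular, the cost is bounded for bounded $x$, and the strategy is efficient for $|x|\ge3$.

Apply Hadamard's determinant inequality in an orthonormal basis whose first vector is parallel to $\bar u$. Together with $\log s\le s$, it gives
\[
\ell(\tau)\le\log(1+C\tau)+(d-1)\log(1+S)\le L(x)+\frac{1+C\tau}{|x|}+(d-1)\frac{1+S}{\log|x|}.
\]
The last two terms have bounded expectation by Proposition \ref{efficient}. So \eqref{upper} matches the bound of Part I, which proves \eqref{unknown} and \eqref{nearopt}.

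Finally, if the gain is known to be $b$, use \eqref{strategy} with $b$ in place of $\widehat B(n)$. Steps 1 and 2 and the first inequality of Step 3 then hold with $\xi_n=0$, and do not need \ref{A4}. This gives the upper bound in \eqref{known}.
\end{proof}

\begin{remark}
The factor two in \eqref{unknown} has a simple interpretation. On a journey of duration $T$, sideways noise at time $t$ must be corrected in the time that remains, at a cost rate of about $\kappa/(T-t)$. The correct heading must be estimated from the time that has elapsed, at a cost rate of about $\kappa/t$. Each rate integrates to $\kappa\log T$.
\end{remark}

\section{Scalar problem}\label{sec_scalar}

For $d=1$ we have $\kappa=0$, and the price of ignorance lies in the bounded term of \eqref{unknown}. We now compute its limit, without assuming \ref{A4}. We use the accumulated information $G(t)=\int_0^tu^2\,dr$ as a clock, a device which also appears in \cite{EK} and \cite{Jia}.

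\subsection{Description of the limit}

Let $d=1$ and let $\psi(\cdot)$ be even. Then $\Sigma=\{\pm u_c\}$ for some $u_c>0$. With $\gamma:=\psi'(u_c)$, we have for $x>0$
\[
N(b,x)=\gamma x/|b|,\qquad D(u;b,x)=c+\psi(u)+\gamma u\sgn b.
\]
Put $k^*(p):=\max_y\,(py-k(y))$. Choose $s_0$ so that all maximizers for $p=\gamma/|b|$, $b\in K$, lie in $[-s_0,s_0]$. For $x\ge s_0$, identity \eqref{wald} recovers the linear value function of \cite{BGK}:
\[
V_b(x)=\gamma x/|b|-k^*(\gamma/|b|).
\]
It is attained by using the control $-u_c\sgn b$ until a maximizer is reached.

Let $Y(g):=Bg+\widetilde W(g)$, $g\ge0$, where $\widetilde W(\cdot)$ is a Brownian motion independent of $B$. Define
\[
m(g):=\frac{\int\sgn(b)\,e^{bY(g)-b^2g/2}\,\pi(db)}{\int e^{bY(g)-b^2g/2}\,\pi(db)},\qquad
\phi(m):=\inf_{u\ne0}\frac{c+\psi(u)+\gamma mu}{u^2},\quad|m|\le1.
\]
Thus $m(g)$ is the posterior mean of the \textit{sign} of the gain. The function $\phi(\cdot)$ is concave and satisfies $0\le\phi(m)\le\gamma(1-|m|)/u_c$, so it is continuous on $[-1,1]$. Moreover,
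\begin{equation}\label{signerror}
\ex\big[1-|m(g)|\big]\le2\,\pr\big(BY(g)\le0\big)\le2e^{-ag}.
\end{equation}

\subsection{Solution of the limiting problem}

\begin{Th}\label{scalar}
Assume \ref{A1}--\ref{A3}, with $d=1$ and $\psi(\cdot)$ even. Then
\[
\lim_{x\to\infty}\Big(V(x)-\int V_b(x)\,\pi(db)\Big)=\mathcal R:=\ex\int_0^\infty\phi(m(g))\,dg<\infty.
\]
\end{Th}

\begin{proof}
Finiteness follows from \eqref{signerror}. For $x\ge s_0$, we can write \eqref{wald} as
\begin{equation}\label{wald1}
J-\ex[V_B(x)]=\ex\Big[k(X(\tau))-\frac{\gamma X(\tau)}{|B|}+k^*\Big(\frac\gamma{|B|}\Big)\Big]+\ex\int_0^\tau D\,dt,
\end{equation}
where both terms on the right are non-negative.

\textit{Upper bound.} Fix $\eps>0$, $g_0>0$ and $n\in\mathbb N$, and put $h:=g_0/n$. By continuity and compactness, there is a Borel map $f:[-1,1]\to\R\setminus\{0\}$, taking finitely many values, such that $f(m)$ attains the infimum $\phi(m)$ within $\eps$. We construct $u(\cdot)$ recursively, with $Y(\cdot)$ given by $Y(G(t))=\int_0^tu\,dX$:
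\[
u(t):=\begin{cases}f(m(ih)),& ih\le G(t)<(i+1)h,\quad 0\le i<n,\\
-u_c\sgn Y(g_0+i),& g_0+i\le G(t)<g_0+i+1,\quad i\ge0.\end{cases}
\]
Here $\sgn0:=1$. This control is bounded, is bounded away from zero, and depends only on the increments of $X(\cdot)$. By the Dambis--Dubins--Schwarz theorem \cite[\S3.4]{KS}, the pair $(B,Y(\cdot))$ has the law specified above. Stage $i<n$ lasts $h/f(m(ih))^2$ units of time, so conditioning at its start, and using \eqref{signerror} for the later stages, gives
\begin{equation}\label{riemann}
\ex\int_0^\infty D\,dt\le h\sum_{i<n}\ex[\phi(m(ih))]+\eps g_0+C\sum_{i\ge0}e^{-a(g_0+i)}.
\end{equation}
By the Borel--Cantelli lemma, the control eventually has the correct sign, so $X(t)\to-\infty$.

When $X(\cdot)$ first hits $s_0$, let $\widehat b$ be the smallest point of $K$ nearest to the current value of $Y(G)/G$. Let $\tau$ be the hitting time of the smallest maximizer in $k^*(\gamma/|\widehat b|)$. Since $X\ge-s_0$ on $[0,\tau]$,
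\[
c\,\ex[\tau\wedge j]\le\ex\big[\gamma(x-X(\tau\wedge j))/|B|\big]+\ex\int_0^\infty D\,dt
\]
is bounded in $j$, and the strategy has finite cost. The first term on the right of \eqref{wald1} is at most $C\,\ex|\widehat b-B|$. This tends to zero as $x\to\infty$, because $Y(g)/g\to B$. Letting $n\to\infty$, then $\eps\downarrow0$, then $g_0\to\infty$ in \eqref{riemann}, we see that the upper limit is at most $\mathcal R$.

\textit{Lower bound.} For each large $x$, take a strategy with $J\le V(x)+1/x$. It is efficient by the upper bound. Proposition \ref{efficient} shows that $G(\tau)\ge u_c^2\tau/2-S\to\infty$ in probability.

On an extension of the probability space, the same time change gives $\int_0^tu\,dX=Y(G(t))$, with $(B,Y(\cdot))$ distributed as above. Bayes' rule gives $\ex[\sgn B\,|\,\mathcal F^X(t)]=m(G(t))$. Therefore, for every $g_0>0$,
\begin{align*}
\ex\int_0^\tau D\,dt&=\ex\int_0^\tau\big[c+\psi(u)+\gamma u\,m(G)\big]dt\ \ge\ \ex\int_0^{G(\tau)}\phi(m(g))\,dg\\
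&\ge\ex\int_0^{g_0}\phi(m(g))\,dg-Cg_0\,\pr(G(\tau)<g_0).
\end{align*}
Let $x\to\infty$ and then $g_0\to\infty$.
\end{proof}

\begin{remark}
If the sign of $B$ is known, then $\mathcal R=0$, however uncertain its magnitude. If $\psi(u)=u^2/2$, then $\phi(m)=(1-m^2)/2$, and for $m\ne0$ the infimum is attained at
\[
u=-\sqrt{2c}\,/\,m.
\]
So the less certain the controller is of the direction, the \textit{harder} it should push.
\end{remark}

\begin{remark}
For efficient strategies with $|u|\equiv u_c$, such as \eqref{strategy}, the lower bound holds with $\gamma(1-|m|)/u_c$ in place of $\phi(m)$. This is strictly larger for $|m|<1$, because $(c+\psi(u)-\gamma|m|u)/u^2$ has derivative $-\gamma(1-|m|)/u_c^2$ at $u_c$. Hence, when $\pi$ charges both signs, the difference in \eqref{nearopt} does not tend to zero as $x\to\infty$.
\end{remark}

\section{Orthogonal gains}\label{sec_orth}

We return to arbitrary $d$. We take $\psi(u)=|u|^2/2$, and let $\pi$ be \textit{any} prior on the orthogonal group $K=O(d)$. The controller now knows the strength of its actuators, but not their orientation.

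Entropy enters adaptive control in the work of Hijab \cite{Hij}, where the criterion is modified by an information term. Here it arises from the unmodified cost \eqref{cost}. The ingredients are classical: the relation between filtering error and information (Duncan \cite{Dun}), the variational formula for Brownian functionals (Bou\'e \& Dupuis \cite{BD}), and the bounding of information by means of mixtures (Clarke \& Barron \cite{CB}).

\subsection{Cost and information}

Put
\[
V_0(x):=-\log\,\sup_\tau\ \ex^{\qr}\big[e^{-k(X(\tau))-c\tau}\,\one_{\{\tau<\infty\}}\big].
\]
For a strategy of finite cost, let $\bar\pr:=\int\pr_b\,\pi(db)$ be the law of $X(\cdot)$. Let $\KL$ denote relative entropy on $\mathcal F^X(\tau)$, and let $\mathcal I:=\int\KL(\pr_b|\bar\pr)\,\pi(db)$ be the mutual information between $B$ and the stopped path. For every probability measure $\mathbb S$ on paths,
\begin{equation}\label{golden}
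\int\KL(\pr_b|\mathbb S)\,\pi(db)=\mathcal I+\KL(\bar\pr|\mathbb S).
\end{equation}
Suppose $\mathbb S$ is the mixture of the measures $\pr_b$ under a Gaussian prior with mean $b_0$ and independent rows of covariance $\Xi$. Completing the square shows that its $\qr$-density on $\{\tau<\infty\}$ is
\[
\det(I+\Xi G(\tau))^{-d/2}\,\max_b\Big\{\Lambda_b(\tau)\exp\big(-\tfrac12\tr[(b-b_0)\Xi^{-1}(b-b_0)^\top]\big)\Big\}.
\]
Consequently,
\begin{equation}\label{mixture}
\log\frac{d\pr_b}{d\mathbb S}\le\frac12\tr\big[(b-b_0)\Xi^{-1}(b-b_0)^\top\big]+\frac{d^2}2\log\big(1+\tr[\Xi G(\tau)]\big).
\end{equation}
With $b_0=0$ and $\Xi=I$, relations \eqref{golden}, \eqref{mixture} and Jensen's inequality give
\begin{equation}\label{crude}
\mathcal I\le\frac d2+\frac{d^2}2\log\Big(1+\ex\int_0^\tau|u|^2dt\Big).
\end{equation}

\begin{Prop}\label{emulate}
Every strategy of finite cost satisfies $J\ge V_0(x)+\mathcal I$. For every $\eps>0$, there is a strategy of finite cost with $J\le V_0(x)+\mathcal I+\eps$.
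\end{Prop}

\begin{proof}
Put $\Phi:=k(X(\tau))+c\tau$. Since $|bu|=|u|$, we have $\KL(\pr_b|\qr)=\frac12\ex_b\int_0^\tau|u|^2dt$. So \eqref{golden} gives
\begin{equation}\label{split}
J=\mathcal I+\ex[\Phi]+\KL(\bar\pr|\qr).
\end{equation}
By Jensen's inequality, the last two terms add up to at least $-\log\ex^\qr[e^{-\Phi}\one_{\{\tau<\infty\}}]\ge V_0(x)$. This proves the first claim.

For the second, choose $\tau$ with $-\log\ex^\qr[e^{-\Phi}]<V_0(x)+\eps$. By truncation, we may assume that $\tau$ is bounded by a constant $t_*$, and that $\Phi$ is bounded. By martingale representation, the probability measure proportional to $e^{-\Phi}d\qr$ is the law $\pr^\mu$ of Brownian motion with some path-dependent drift $\mu(\cdot)$, and
\begin{equation}\label{target}
\ex^\mu\Big[\Phi+\frac12\int_0^{t_*}|\mu|^2dt\Big]<V_0(x)+\eps.
\end{equation}
We may assume that $\mu(\cdot)$ is bounded and constant between the points of a time grid. Indeed, first switch it off when its energy $\int|\mu|^2dt$ reaches a high level; this does not increase the expected energy. Then truncate it, and replace it by its average over the preceding grid cell; this does not increase the energy, now bounded, on any path. Each operation changes the Girsanov density arbitrarily little in $L^1(\qr)$, so \eqref{target} is preserved.

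We now imitate this drift. Let $\bar B(t):=\ex[B\,|\,\mathcal F^X(t)]$. Fix $n\ge2$, and refine the grid to mesh at most $n^{-3}$. On each cell $[t_i,t_{i+1})$ use the constant control
\[
u:=\bar B(t_i)^{-1}\mu(t_i),
\]
provided the smallest singular value of $\bar B(t_i)$ is at least $1/n$. Otherwise \textit{probe}: use a measurably chosen $u$ with $|u|=n$ and $|\bar B(t_i)u|\le1$. Set $u=0$ after $t_*$. In the rest of this proof, $C'$ may depend on $\mu(\cdot)$ and $t_*$, but not on $n$.

Under $\bar\pr$, the process $X(\cdot)$ has drift $\bar\mu(t):=\bar B(t)u(t)$ in its own filtration. Since $|u|\le C'n$ and $\bar B(\cdot)$ is a bounded martingale,
\[
\ex\sum_i\int_{t_i}^{t_{i+1}}\big|(\bar B(t)-\bar B(t_i))u(t)\big|^2dt\le C'/n.
\]
If $p_n$ is the expected time spent probing, it follows that $\ex\int_0^{t_*}|\bar\mu-\mu|^2dt\le C'(p_n+1/n)$.

By \eqref{golden} with $\mathbb S=\qr$, the information gathered on $[0,t_*]$ is $\frac12\ex\int_0^{t_*}(|u|^2-|\bar\mu|^2)\,dt$. The integrand is non-negative. Keeping only the probing cells, and applying \eqref{crude} at time $t_*$, we get $(n^2-2)p_n\le C'\log n$. Thus $p_n\to0$, and $\frac12\ex\int_0^{t_*}|\bar\mu-\mu|^2dt\to0$. The latter quantity is the relative entropy of $\bar\pr$ with respect to $\pr^\mu$ on $\mathcal F^X(t_*)$. By Pinsker's inequality, $\bar\pr\to\pr^\mu$ in total variation there. Finally, \eqref{split} gives
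\[
J-\mathcal I\le\ex\Big[\Phi+\frac12\int_0^{t_*}|\bar\mu|^2dt\Big],
\]
and the right-hand side converges to the left-hand side of \eqref{target}.
\end{proof}

\subsection{The price of ignorance as an entropy}

Taking $\pi=\delta_b$ in Proposition \ref{emulate} shows that $V_b=V_0$ for every orthogonal $b$. So the price of ignorance is $V-V_0$.

For $x\ne0$, call $\eta:=-B^{-1}x/|x|$ the \textit{correct heading}; then $\bar u=\sqrt{2c}\,\eta$. For $z\in\R^d$, let $[z]:=\lfloor|x|^{1/2}z\rfloor\in\mathbb Z^d$, taken coordinatewise, label the cube of side $|x|^{-1/2}$ which contains $z$. We write $\Ent$ for Shannon entropy, with natural logarithms.

\begin{Th}\label{entropy}
Assume \ref{A2}, let $\psi(u)=|u|^2/2$, and let $\pi$ be any prior on $O(d)$.
\begin{enumerate}[label=\textbf{(\roman*)}]
\item With $C$ depending only on $d$, $c$ and $k(\cdot)$, we have for all $|x|\ge3$
\[
\big|V(x)-V_0(x)-\Ent([\eta])\big|\le C\log\log|x|.
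\]
\item If $\pi$ has finite support, then $V_0(x)\le V(x)\le V_0(x)+\Ent(\pi)$ for every $x$. Moreover,
\[
\lim_{r\to\infty}\big(V(r\omega)-V_0(r\omega)\big)=\Ent(\pi)
\]
for every unit vector $\omega$ such that $b\mapsto b^{-1}\omega$ is one-to-one on the support of $\pi$; in particular, for almost every $\omega$.
\end{enumerate}
\end{Th}

\begin{proof}
\textit{Upper bounds.} The inequalities in (ii) follow from Proposition \ref{emulate}, because $0\le\mathcal I\le\Ent(\pi)$.

For (i), take the strategy of that proposition with $\eps=1$. By \eqref{known} and \eqref{crude}, we have $J\le\bar N(x)+C\log|x|+C\log(1+2J)$, so the strategy is efficient. In each cube which meets the unit sphere, choose a unit vector $z$. Let $\mathbb S_z$ be the Gaussian mixture with
\[
b_0=-xz^\top/|x|,\qquad\Xi=|x|^{-1}zz^\top+(I-zz^\top).
\]
If $\eta$ lies in this cube, then $|(B-b_0)z|^2=|z-\eta|^2\le d/|x|$. Hence the first term in \eqref{mixture} is at most $d$, and $\tr[\Xi G(\tau)]\le C(\tau/|x|+S)$. Apply \eqref{golden} with $\mathbb S:=\sum_z\pr([\eta]=[z])\,\mathbb S_z$. By Proposition \ref{efficient},
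\[
\mathcal I\le\Ent([\eta])+d+\frac{d^2}2\log\big(1+C\,\ex[\tau/|x|+S]\big)\le\Ent([\eta])+C\log\log|x|.
\]

\textit{Lower bounds.} Since $\Ent([\eta])\le C\log|x|$, every strategy with $J\le V(x)+1$ is efficient. For such a strategy, define the $\mathcal F^X(\tau)$-measurable estimate
\[
\widehat\eta:=\frac{\one_{\{\tau\ge t_1\}}}{\sqrt{2c}\,t_1}\int_0^{t_1}u(t)\,dt.
\]
Proposition \ref{efficient} gives
\[
\ex|\widehat\eta-\eta|^2\le\frac{\ex[S]}{2c\,t_1}+\pr(\tau<t_1)\le\frac{C\log|x|}{|x|}.
\]
So the integer vector $[\eta]-[\widehat\eta]$ has second moment at most $C\log|x|$. By comparison with a discrete Gaussian law, its entropy is at most $C+\frac d2\log\log|x|$. The data-processing inequality gives $\mathcal I\ge\Ent([\eta])-\Ent([\eta]-[\widehat\eta])$, and (i) follows from Proposition \ref{emulate}.

In (ii), with $x=r\omega$, the heading takes finitely many values, which do not depend on $r$ and which determine $B$. Hence $\widehat\eta$ identifies $B$ with probability tending to one. Fano's inequality gives $\mathcal I\to\Ent(\pi)$, uniformly over the strategies considered.
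\end{proof}

\begin{remark}
Suppose $d$ controls are wired to the $d$ coordinates in an unknown order and with unknown polarities, all wirings being equally likely. By (ii), the price of ignorance is at most $\log(2^d\,d!)$, and tends to this number along almost every ray, whatever $c$ and $k(\cdot)$ may be.
\end{remark}

\section{Open Questions}\label{sec_open}

We mention three questions which our arguments leave open.

The first concerns the solution near the origin. Our results do not describe the optimal stopping region, which depends on both the state and the posterior. For $d\ge2$, we also do not know whether the bounded remainder in \eqref{unknown} converges along rays.

The second concerns priors which reach the singular matrices, Gaussian priors for instance. Then $\bar N(x)$ can be infinite, although $V(x)\le k(x)$. The controller must decide when the actuators are too weak to be worth using, so stopping should affect the leading order.

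The third concerns other dynamics, such as the state-dependent coefficients of \cite{BGK}, an uncontrolled drift as in \cite{GK}, or more controls than coordinates. In these cases the optimal control can depend on the gain in ways which simply heading for the origin does not reveal, and the price of ignorance may have a different order.

\appendix
\section{Proof of Proposition \ref{excite}}

We may take $|x|$ large. Put $\Theta:=\log|x|$ and $t_0:=|x|^{1/2}$. By Proposition \ref{efficient}, the event
\[
E_1:=\{\zeta=t_1,\ S\le|x|^{1/4}\}
\]
satisfies $\pr(E_1^c)\le C\Theta|x|^{-1/4}$. Since $|u|^2\ge\frac12|\bar u|^2-|u-\bar u|^2$, there is $a_0>0$ such that, on $E_1$, the largest eigenvalue of $G(t)$ satisfies
\begin{equation}\label{top}
\|G(t)\|\ge a_0t,\qquad t_0\le t\le t_1.
\end{equation}
We must bound the smallest eigenvalue from below. To this end, introduce the random seminorms
\[
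\|z\|_t^2:=\int_0^t(z\cdot Bu(r))^2\,dr=z^\top BG(t)B^\top z,\qquad z\in\R^d.
\]

\textit{One direction.} We claim that, for every deterministic unit vector $z$,
\begin{equation}\label{onedir}
\pr\big(\|z\|_{t_0}^2\le\Theta/10,\ \|G(t_0)\|\ge a_0t_0\big)\le C|x|^{-1/20}.
\end{equation}
The argument is modeled on Rissanen's lower bound in universal coding \cite{Ris}. Decompose $b=b'+zw^\top$, where $w:=b^\top z$ and $b':=(I-zz^\top)b$; the map $b\mapsto(b',w)$ is a linear isometry. Put $s:=\Theta/10$, and consider the set of paths
\[
A_w:=\{w^\top G(t_0)w\le s,\ \|G(t_0)\|\ge a_0t_0\}.
\]
By \eqref{likelihood}, under $\pr_b$ we have $\log(\Lambda_b/\Lambda_{b'})=\mathcal M+\frac12\langle\mathcal M\rangle$, where $\mathcal M:=\int_0^\cdot(w\cdot u)\,d(z\cdot W)$ and $\langle\mathcal M\rangle=w^\top Gw$. The exponential martingale inequality gives $\pr_b(\mathcal M(t_0)\ge s,\ \langle\mathcal M\rangle(t_0)\le s)\le e^{-s/2}$. Hence
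\[
\pr_b(A_w)\le e^{-s/2}+e^{3s/2}\,\pr_{b'}(A_w).
\]
The measure $\pr_{b'}$ does not depend on $w$. For a fixed path, the vectors $w$ for which $A_w$ occurs lie in a slab of width $2\sqrt{s/(a_0t_0)}$. The prior has a bounded density and bounded support. By Fubini's theorem, the probability in \eqref{onedir} is therefore at most
\[
e^{-s/2}+Ce^{3s/2}\sqrt{s/t_0}\le|x|^{-1/20}+C\sqrt\Theta\,|x|^{-1/10},
\]
which proves the claim.

\textit{All directions.} Take a $(1/\Theta)$-net of the unit sphere of $x^\perp$, with at most $C\Theta^d$ points. Let $E_2\subset E_1$ be the event on which, in addition, $S\le\Theta^{3/2}$ and $\|z\|_{t_0}^2>\Theta/10$ for every $z$ in the net. By \eqref{onedir} and Proposition \ref{efficient}, we have $\pr(E_2^c)\le C\Theta^{-1/2}$.

The vector $B\bar u$ is parallel to $x$, and its length lies between two positive constants. So on $E_2$,
\[
\|z\|_{t_1}\le C\Theta^{3/4}|z|\ \text{ for } z\perp x,\qquad\|\omega(0)\|_{t_0}\le C\sqrt{t_0},\qquad\|\omega(0)\|_{t_1}\ge a\sqrt{t_1}.
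\]
The first bound lets us pass from the net to $\|z\|_{t_0}\ge0.3\sqrt\Theta\,|z|$ for all $z\perp x$. Write an arbitrary unit vector as $y=z+r\,\omega(0)$ with $z\perp x$. Then
\[
\|y\|_{t_1}\ge\begin{cases}a|x|^{1/6}-C\Theta^{3/4},&|r|\ge|x|^{-1/3},\\[2pt]
\|y\|_{t_0}\ge0.3\sqrt\Theta\,|z|-C|x|^{-1/12},&|r|<|x|^{-1/3}.\end{cases}
\]
In both cases $\|y\|_{t_1}\ge\sqrt\Theta/4$. Since $B\in K$, all eigenvalues of $G(t_1)$ are at least $a\Theta$ on $E_2$.

Together with \eqref{top}, this shows that $\ell(\zeta)\ge\log|x|-C$ on $E_1$, and $\ell(\zeta)\ge L(x)-C$ on $E_2$. As $\ell(\zeta)\ge0$ always, we conclude that
\[
\ex\big[(L(x)-\ell(\zeta))^+\big]\le C+L(x)\,\pr(E_1^c)+(d-1)(\log\Theta)\,\pr(E_2^c)\le C.
\]
This completes the proof. \qed

\begin{thebibliography}{99}\small

\bibitem{AH} \AA str\"om, K.J. and Helmersson, A. (1986). Dual control of an integrator with unknown gain. \textit{Comput. Math. Appl.} \textbf{12A}, 653--662.

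\bibitem{BGK} Bene\v{s}, V.E., Gaitsgori, G. and Karatzas, I. (2024). Drift control with discretionary stopping for a diffusion. arXiv preprint.

\bibitem{BKR} Bene\v{s}, V.E., Karatzas, I. and Rishel, R.W. (1991). The separation principle for a Bayesian adaptive control problem with no strict-sense optimal law. In \textit{Applied Stochastic Analysis}, Gordon and Breach, 121--156.

\bibitem{BD} Bou\'e, M. and Dupuis, P. (1998). A variational representation for certain functionals of Brownian motion. \textit{Ann. Probab.} \textbf{26}, 1641--1659.

\bibitem{CB} Clarke, B.S. and Barron, A.R. (1990). Information-theoretic asymptotics of Bayes methods. \textit{IEEE Trans. Inform. Theory} \textbf{36}, 453--471.

\bibitem{CKM} Cohen, S.N., Knochenhauer, C. and Merkel, A. (2023). Optimal adaptive control with separable drift uncertainty. arXiv:2309.07091.

\bibitem{DZ} Davis, M.H.A. and Zervos, M. (1994). A problem of singular stochastic control with discretionary stopping. \textit{Ann. Appl. Probab.} \textbf{4}, 226--240.

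\bibitem{DS} Dubins, L.E. and Savage, L.J. (1965). \textit{How to Gamble If You Must.} McGraw-Hill, New York.

\bibitem{Dun} Duncan, T.E. (1970). On the calculation of mutual information. \textit{SIAM J. Appl. Math.} \textbf{19}, 215--220.

\bibitem{EK} Ekstr\"om, E. and Karatzas, I. (2021). A sequential estimation problem with control and discretionary stopping. arXiv:2110.14366.

\bibitem{Fel} Feldbaum, A.A. (1960). Dual control theory I. \textit{Autom. Remote Control} \textbf{21}, 874--880.

\bibitem{GK} Gaitsgori, G. and Karatzas, I. (2026). Optimal stopping for a diffusion with unobserved Bernoulli drift. arXiv:2606.23648.

\bibitem{GL} Gill, R.D. and Levit, B.Y. (1995). Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \textit{Bernoulli} \textbf{1}, 59--79.

\bibitem{Guo} Guo, L. (1995). Convergence and logarithm laws of self-tuning regulators. \textit{Automatica} \textbf{31}, 435--450.

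\bibitem{Hij} Hijab, O. (2019). The adaptive LQ regulator. arXiv:1901.04574.

\bibitem{Jia} Jia, C. (2026). Sharp critical minimax laws and no-learning thresholds in continuous-time adaptive control. arXiv:2609.33154.

\bibitem{KO92} Karatzas, I. and Ocone, D. (1992). The resolvent of a degenerate diffusion on the plane, with application to partially observed stochastic control. \textit{Ann. Appl. Probab.} \textbf{2}, 629--668.

\bibitem{KO02} Karatzas, I. and Ocone, D. (2002). A leavable bounded-velocity stochastic control problem. \textit{Stoch. Process. Appl.} \textbf{99}, 31--51.

\bibitem{KS} Karatzas, I. and Shreve, S.E. (1991). \textit{Brownian Motion and Stochastic Calculus.} Second edition. Springer, New York.

\bibitem{KSu} Karatzas, I. and Sudderth, W.D. (1999). Control and stopping of a diffusion process on an interval. \textit{Ann. Appl. Probab.} \textbf{9}, 188--196.

\bibitem{Lai} Lai, T.L. (1986). Asymptotically efficient adaptive control in stochastic regression models. \textit{Adv. Appl. Math.} \textbf{7}, 23--45.

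\bibitem{LR79} Lai, T.L. and Robbins, H. (1979). Adaptive design and stochastic approximation. \textit{Ann. Statist.} \textbf{7}, 1196--1221.

\bibitem{LR82} Lai, T.L. and Robbins, H. (1982). Iterated least squares in multiperiod control. \textit{Adv. Appl. Math.} \textbf{3}, 50--73.

\bibitem{LW} Lai, T.L. and Wei, C.Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \textit{Ann. Statist.} \textbf{10}, 154--166.

\bibitem{Liu} Liu, Z. (2026). Control and identification in least-squares self-tuning regulation with unknown input gain. arXiv:2609.11831.

\bibitem{Ran} Rantzer, A. (2026). Minimax optimal dual control: the single input case. arXiv:2604.18550.

\bibitem{Ris} Rissanen, J. (1984). Universal coding, information, prediction, and estimation. \textit{IEEE Trans. Inform. Theory} \textbf{30}, 629--636.

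\end{thebibliography}

\end{document}
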